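# On the Worst-Case Sample Complexity of Tinhofer Individualization

Claude

*Autonomous unpublished manuscript*

## Abstract

Node individualization makes graph neural networks (GNNs) universal, and the VC dimension of the resulting model equals the number of non-isomorphic relabeled graphs that the scheme can produce. Relational Pooling can turn one $n$-node graph into $n!$ such graphs. The Tinhofer scheme often produces only one, but how many can it produce in the worst case? We answer this question up to a factor $2^{O(n)}$ and find that the answer depends on which color class the algorithm splits next. Under every rule and on every graph, the number is at most the *cube root* of the one for Relational Pooling, times an exponential factor. The customary rule, which splits the first class, attains $(n!)^{1/3}$ and is thus a worst possible rule. Splitting a smallest class instead gives $2^{n\sqrt{(\log_2 n)/2}}(\log_2 n)^{-3n/8}$, and no rule does better, regardless of its computational cost. Our analysis also shows that the pruned search trees used in isomorphism testing have factorial worst-case size under the former rule and exponential worst-case size under the latter.

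## 1 Introduction

Message passing GNNs cannot separate graphs that color refinement fails to separate [12, 17]. Giving each node an identifier removes this obstacle, but isomorphic inputs may then receive non-isomorphic labelings. Pellizzoni, Schulz, Chen and Borgwardt [15] showed that the VC dimension of a sufficiently expressive GNN counts exactly these labelings. This led them to take the identifiers from Tinhofer's algorithm [16], which alternates color refinement with singling out an arbitrary node of a color class. On a large family of graphs the result is canonical, whereas the arbitrary identifiers of Relational Pooling (RP) [13] multiply the VC dimension by up to $n!$.

For general graphs, their bound on the number of outputs is $R^I/|\mathrm{Aut}(G)|$, where $R$ is the size of the largest label class and $I$ is the largest number of individualization steps. Both $R$ and $I$ can be linear in $n$. The bound therefore leaves two questions open. Is the Tinhofer scheme better than RP in the worst case? And does it matter which class is split, that is, which *cell selector* is used?

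Both answers are positive. With logarithms to base 2, let

$$\Phi(n)=2^{\,n\sqrt{(\log n)/2}}\;(\log n)^{-3n/8}.$$

Our contributions are as follows.

- For every selector and every graph, the Tinhofer scheme has at most $10^I\rho^{1/3}$ non-isomorphic outputs, where $\rho$ is the corresponding number for RP (Theorem 1). The first-cell selector used in [15] can have $(n!)^{1/3}2^{-O(n)}$ outputs, so the exponent is optimal (Theorem 2).
- The smallest-cell selector always has at most $\Phi(n)2^{O(n)}$ outputs (Theorem 3). There are graphs on which every selector has at least $\Phi(n)2^{-O(n)}$ outputs (Theorem 4). Both of our lower bounds persist when nodes are chosen uniformly at random.
- After pruning by quotient matrices and automorphisms, the search tree can still have $(n!)^{1/3}2^{-O(n)}$ nodes under the first-cell selector. Under the smallest-cell selector it always has $2^{O(n)}$ nodes (Theorem 5).

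### 1.1 Related work

**Individualization for GNNs** Franks et al. [5] obtain node features from random paths in individualization-refinement (IR) trees, and [15] relates such schemes to sample complexity. The graphs on which Tinhofer's algorithm succeeds for all choices are studied in [3, 4]. We quantify how badly it can fail on other graphs.

**Lower bounds for IR trees** Miyazaki [11] gave an exponential lower bound for a specific selector. Neuen and Schweitzer [14] proved a bound of $2^{\Omega(n)}$ for a broad class of selectors, which is the best previous lower bound we know for our problem. Their result also covers higher-dimensional refinement and pruning. Ours concern color refinement and are superexponential. Anders, Brachter and Schweitzer [1] characterize which trees are IR trees, and Anders and Schweitzer [2] bound the cost of traversing a tree in terms of its size. Neither work determines the extremal size in terms of $n$. The construction for Theorem 2 hides structure behind pairs of indistinguishable nodes, as do the concealed edges of [1].

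**Upper bounds and cell selectors** Goldberg [6] gave an exponential-time isomorphism algorithm that combines a suitable selector with recursion on independent parts of the graph, called sections. Our analysis of the smallest-cell selector builds on this idea and on the standard operation of complementing edges between cells [3, 7]. Goldberg's bound does not apply to the Tinhofer scheme, which follows one arbitrary branch and never compares sections. Indeed, Theorem 4 rules out an exponential bound there. McKay [8] originally recommended the smallest cell, while later experiments favored other choices, including the first cell [9, Section 3.2].

## 2 Preliminaries

Graphs are finite, simple and undirected, and may carry node labels from an ordered set. Isomorphisms, denoted by $\simeq$, preserve labels. We write $n$ for the number of nodes and $N(v)$ for the neighborhood of $v$. All implicit constants are absolute.

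### 2.1 Color refinement and the Tinhofer scheme

A *coloring* is an ordered partition of the nodes into *cells*. It is *equitable* if, for all cells $C,D$, the nodes of $C$ have equally many neighbors in $D$. A round of color refinement splits each cell according to the vector of neighbor counts in the current cells, and replaces the cell by its parts in lexicographic order. Repeating this yields the coarsest equitable refinement. To *individualize* $v$, we remove it from its cell and append $\{v\}$ as the last cell.

Tinhofer's algorithm first refines the partition by labels. While there is a non-singleton cell, it selects one, individualizes an arbitrary node in it, and refines again. A *selector* is any isomorphism-invariant rule for choosing the cell, and may depend on the entire graph and on all earlier choices. The selector $\mathsf{first}$ takes the first non-singleton cell. The selector $\mathsf{min}$ takes the first non-singleton cell of minimum size.

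A sequence $\nu$ of nodes individualized by the algorithm is a *partial run*, and $\pi_\nu$ is the resulting equitable coloring. It is a *run* if $\pi_\nu$ is *discrete*, meaning that all cells are singletons. The *output* of a run is $G$ with each node's position in $\pi_\nu$ appended to its label. The pointwise stabilizer $\Gamma_\nu$ of $\nu$ in $\mathrm{Aut}(G)$ is exactly the group of automorphisms that preserve every cell of $\pi_\nu$.

Let $\tau_{\mathsf{Sel}}(G)$ be the number of non-isomorphic outputs under the selector $\mathsf{Sel}$, and let $\lambda_{\mathsf{Sel}}(G)$ be the number of $\mathrm{Aut}(G)$-orbits of runs.

**Lemma 1.** *Runs in the same orbit have isomorphic outputs, and each isomorphism class of outputs comes from at most $n$ orbits. Hence $\tau_{\mathsf{Sel}}(G)\le\lambda_{\mathsf{Sel}}(G)\le n\,\tau_{\mathsf{Sel}}(G)$.*

Finally, let $p_{\mathsf{Sel}}(G)$ be the largest probability of an isomorphism class of outputs when each node is drawn uniformly from the selected cell. Clearly $\tau_{\mathsf{Sel}}(G)\ge 1/p_{\mathsf{Sel}}(G)$.

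### 2.2 Graph neural networks

Let $\mathcal G$ be a finite set of graphs and Rel an individualization scheme. We write $\mathrm{VC}(\mathcal G,\mathrm{Rel})$ for the VC dimension, over pairs of a graph and a seed, of Rel followed by a binary GNN classifier of sufficient depth and width. The only fact about GNNs that we need is [15, Theorem 1]: this dimension equals the number of isomorphism classes of relabeled graphs.

Assuming that the seeds realize all possible choices, we get

$$\mathrm{VC}(\mathcal G,\mathrm{Tinhofer}_{\mathsf{Sel}})=\sum_{G\in\mathcal G/\simeq}\tau_{\mathsf{Sel}}(G),\qquad \mathrm{VC}(\mathcal G,\mathrm{RP})=\sum_{G\in\mathcal G/\simeq}\rho(G).$$

Here RP numbers each label class $V_c$ arbitrarily, so $\rho(G)=\prod_c|V_c|!\,/\,|\mathrm{Aut}(G)|\le n!$. A canonical scheme has VC dimension $|\mathcal G/{\simeq}|$. Thus the maximum of $\tau_{\mathsf{Sel}}$ over $n$-node graphs is exactly the worst-case factor by which the Tinhofer scheme exceeds a canonical one on sets of such graphs.

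## 3 Sample complexity bounds

This section states the results and explains the ideas behind them. Complete proofs are in Appendices B and C.

### 3.1 A cube-root law for arbitrary selectors

**Theorem 1.** *Let $\mathsf{Sel}$ be any selector and let $G$ be a graph whose runs have length at most $I$. Then*

$$\tau_{\mathsf{Sel}}(G)\le\lambda_{\mathsf{Sel}}(G)\le 10^{I}\rho(G)^{1/3}.$$

*If $I$ bounds the length of all runs on $\mathcal G$, then*

$$\frac{\mathrm{VC}(\mathcal G,\mathrm{Tinhofer}_{\mathsf{Sel}})}{|\mathcal G/{\simeq}|}\le 10^I\left(\frac{\mathrm{VC}(\mathcal G,\mathrm{RP})}{|\mathcal G/{\simeq}|}\right)^{1/3}.$$

The proof tracks the number of node orderings compatible with the current coloring. A cell of size $s$ offers $s$ choices. Unless they are all automorphic, a divisibility argument shows that each choice, with controlled exceptions, divides the number of compatible orderings by $\Omega(s^3)$.

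Since $I<n$, no selector has more than $(n!)^{1/3}2^{O(n)}$ outputs. The customary selector reaches this limit.

**Theorem 2.** *For all large $n$ there is a connected bipartite graph $H_n$ with $n$ nodes and no labels such that*

$$\tau_{\mathsf{first}}(H_n)\ge 1/p_{\mathsf{first}}(H_n)\ge (n!)^{1/3}\,2^{-O(n)}.$$

The graph contains about $n/3$ paths on three nodes. The endpoints of each path carry a signature that color refinement cannot read until they are told apart. The first-cell selector orders all the paths arbitrarily before it reads any signature.

### 3.2 The smallest-cell selector is optimal

**Theorem 3.** *Every graph $G$ with $n\ge2$ nodes satisfies*

$$\tau_{\mathsf{min}}(G)\le\lambda_{\mathsf{min}}(G)\le\Phi(n)\,2^{O(n)}.$$

**Theorem 4.** *For all large $n$ there is a graph $G_n$ with $n$ nodes and no labels such that, for every selector,*

$$\tau_{\mathsf{Sel}}(G_n)\ge 1/p_{\mathsf{Sel}}(G_n)\ge\Phi(n)\,2^{-O(n)}.$$

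The lower bound explains the form of $\Phi$. Up to a factor $2^{O(m)}$, there are $2^{m^2/2}m^{-3m/2}$ non-isomorphic regular graphs on $m$ nodes with degree about $m/2$. This number exceeds $n$ at

$$m=\sqrt{2\log n}+\tfrac34\log\log n+O(1).$$

A disjoint union of $n/m$ different such graphs can be processed in $(n/m)!$ inequivalent orders.

The main work is to show that no other structure does substantially better. We divide the steps of a run into *local* steps, which detach a small component, and *global* steps. Under $\mathsf{min}$, all global steps together cost only $O(n)$ bits. A local step can be described either by naming its node or by describing its component, and we use the shorter description. Components may be nested, but those that need many further steps are too rare to affect the bound.

**Discussion** The bounds on $p_{\mathsf{Sel}}$ give generalization gaps under uniform seeds. Suppose that the data distribution is concentrated on a single graph $G$ with a fixed class label. A fresh output is isomorphic to one of $M$ training outputs with probability at most $Mp_{\mathsf{Sel}}(G)$. The model shatters the outputs, so some hypothesis has training error zero and test error at least $1-Mp_{\mathsf{Sel}}(G)$. Uniform convergence thus needs $(n!)^{1/3}2^{-O(n)}$ samples on $H_n$ under $\mathsf{first}$, and $\Phi(n)2^{-O(n)}$ samples on $G_n$ under any selector.

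### 3.3 Pruned search trees

Isomorphism solvers explore the tree of partial runs and prune it. The *quotient* of an equitable coloring consists of its cell sizes and its matrix of neighbor counts. The *trace* of a partial run records the quotients of its successive colorings, together with the cell of the previous coloring that contains each cell.

Following the model of [14, Section 3], we retain at each depth the partial runs with the lexicographically least trace. We identify automorphic partial runs and call the result the *pruned tree*.

**Theorem 5.** *Under $\mathsf{first}$, the pruned tree of $H_n$ has at least $(n!)^{1/3}2^{-O(n)}$ nodes. Under $\mathsf{min}$, at most $e^{3n}n^{\log n}$ orbits of partial runs of any $n$-node graph share a trace, so the pruned tree has $2^{O(n)}$ nodes.*

The $2^{\Omega(n)}$ lower bound of [14, Theorem 3.2] is therefore tight for the smallest-cell selector even without recursion on sections. For the first-cell selector it improves to $2^{\Omega(n\log n)}$.

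## 4 Conclusion

We determined the worst-case VC overhead of Tinhofer individualization, up to a factor $2^{O(n)}$, for the worst and for the best cell selector. Both extremes are attained by familiar rules. Changing one line of the algorithm reduces the logarithm of the overhead from about $\frac13n\log n$ to about $n\sqrt{(\log n)/2}$. The corresponding rates for higher-dimensional Weisfeiler–Leman refinement remain open.

## A Limitations

Our results are asymptotic worst-case statements, and we report no experiments. The factors $2^{O(n)}$ may dominate at the graph sizes found in common benchmarks. The sample lower bounds concern uniform convergence for fully expressive models, and not every learning procedure.

The description in [15] leaves the hash function that names colors unspecified. Theorems 1 and 3 hold for every isomorphism-invariant naming. The other results use the lexicographic convention of Section 2.1. Some convention is needed for lower bounds, since an unrestricted naming function could compute a canonical form by itself.

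## B Definitions and lemmas

We repeatedly use two facts about an equitable coloring in which $\{v\}$ is a cell. The set $N(v)$ is a union of cells. By induction on the distance from $v$, so is the connected component of $v$.

### B.1 Lemmas for Section 3.1

For a coloring $\pi$, let $W(\pi)=\prod_{D\in\pi}|D|!$. Let $\pi_v$ be the coarsest equitable refinement of $\pi$ in which $v$ is a singleton, and put $r(v)=W(\pi)/W(\pi_v)$.

**Lemma 2.** *Let $\pi$ be equitable, let $C$ be a cell, and let $\Gamma$ be the group of automorphisms preserving every cell. Choose a node $v_O$ in each $\Gamma$-orbit $O\subseteq C$. Then*

$$\sum_O\big(|O|/r(v_O)\big)^{1/3}\le10.$$

*Proof.* Let $s=|C|$. The number $r(v)$ is a product of multinomial coefficients, one for each cell $D$ of $\pi$, which we call the *factor* of $D$. If $X\subseteq D$ is a union of cells of $\pi_v$, the factor of $D$ is at least $\binom{|D|}{|X|}$. In particular $r(v)\ge s$, so every summand is at most 1. We may therefore assume that $s\ge8$ and that $\Gamma$ is not transitive on $C$. It suffices to prove $\sum_{v\in C}r(v)^{-1/3}\le10$.

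Call $v$ *good* if $r(v)\ge(s/3)^3$. Good nodes contribute at most 3 in total. Let $v$ be a node that is not good. Since $\binom s3\ge(s/3)^3$, no union of cells of $\pi_v$ inside $C$ has size between 3 and $s-3$. Thus $C$ splits either as $\{v\},C'$ or as $\{v\},\{w\},C'$.

Call two distinct cells of $\pi$ *linked* if the bipartite graph between them is neither empty nor complete. Suppose that no cell is linked to $C$. The graph $G[C]$ is regular and $v$ is adjacent to all or none of $C'$, so $G[C]$ or its complement has degree at most one. It is then vertex-transitive, and its automorphisms extend by the identity to elements of $\Gamma$. This contradicts our assumption.

Fix a cell $D$ linked to $C$, independently of $v$. Let $t=|D|$, and let each node of $C$ have $k$ neighbors in $D$, so that $0<k<t$. For $u\in C$ define

$$z_u=\mathbf 1_{N(u)\cap D}-(k/t)\mathbf 1\in\mathbb R^D.$$

Equitability gives $\sum_{u\in C}z_u=0$. Moreover,

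$$t\langle z_u,z_v\rangle=t\,|N(u)\cap N(v)\cap D|-k^2,\qquad t\|z_u\|^2=k(t-k).$$

Since $N(v)\cap D$ is a union of cells of $\pi_v$, the integer $t\langle z_u,z_v\rangle$ has a common value $b$ for all $u\in C'$. For the same reason, the factor of $D$ is at least $\binom tk\ge k(t-k)$.

*Case 1: $C$ splits as $\{v\},C'$.* Then $k(t-k)+(s-1)b=0$, so $k(t-k)\ge s-1$. This argument applies to every cell linked to $C$, so each such cell has factor at least $s-1$. As $v$ is not good, $D$ is the only one.

If $2\le k\le t-2$, then

$$r(v)\ge s\binom tk\ge s\binom k2\binom{t-k}2\ge\frac{s(s-1)^2}{16}\ge(s/3)^3.$$

Hence $k\in\{1,t-1\}$, and $t\ge s$. The bipartite graph between $C$ and $D$, or its bipartite complement, has degree 1 on $C$ and degree $s/t$ on $D$. So $t=s$ and it is a perfect matching.

Let $y$ be the partner of $v$. Singling out either of these two nodes singles out the other, so $\pi_y$ and $\pi_v$ have the same cells. The set $D\setminus\{y\}$ is one cell of $\pi_v$, since otherwise $r(v)\ge s^2(s-1)$. The beginning of Case 1 therefore applies to $D$ and $y$. A cell other than $C$ linked to $D$ would have factor at least $s-1$, again giving $r(v)\ge s^2(s-1)$.

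Thus $C$ and $D$ are linked only to each other. Each is a clique or an independent set, because it induces a regular graph in which one node is adjacent to all or none of the others. Every permutation of the matched pairs now gives an element of $\Gamma$. This contradicts intransitivity, so Case 1 does not occur.

*Case 2: $C$ splits as $\{v\},\{w\},C'$.* Now

$$k(t-k)+t\langle z_w,z_v\rangle+(s-2)b=0.$$

If $b\ne0$, Cauchy–Schwarz gives $2k(t-k)\ge s-2$. Then $r(v)\ge s(s-1)(s-2)/2$ and $v$ is good. Hence $b=0$, which forces $z_w=-z_v$ and therefore $k=t/2$.

So for every node $v$ that is not good, $z_v$ is opposite to the vector of one other node and orthogonal to all the remaining ones. The vectors of such nodes lie on pairwise orthogonal lines in $\mathbb R^D$, with at most two nodes per line. There are at most $2t$ such nodes, and each has $r(v)\ge\binom t{t/2}\ge2^{t/2}$. They contribute at most $2t\,2^{-t/6}<7$. ∎

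### B.2 Lemmas for Section 3.2

Throughout this subsection the selector is $\mathsf{min}$.

The *flip* $F(\pi)$ of an equitable coloring $\pi$ is obtained from $G$ by complementing the edges between two cells, or within a cell, whenever more than half of the possible edges are present. The following properties are immediate.

- A refinement of $\pi$ is equitable for $G$ if and only if it is equitable for $F(\pi)$.
- The graphs $G$ and $F(\pi)$ have the same automorphisms preserving every cell of $\pi$.
- Singletons of $\pi$ are isolated in $F(\pi)$.

**Definition 1.** Consider a step that starts at $\pi$ and individualizes $v$ in a cell of size $s$. We call $s$ the *width* of the step. Its *component* $K$ is the connected component of $v$ in $F(\pi)$. The step is *local* if $|K|<s/2$, and *global* otherwise. The *block* of a local step is the sequence of nodes individualized from this step until the coloring is discrete on $K$. The *size* of the block is $|K|$, and its *length* is its number of steps.

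**Lemma 3.** *Consider a step of width $s$ starting at $\pi$, with component $K$.*

(a) *If the step is local, then after each step of its block, $K$ is a union of cells and the other cells are the sets $D\setminus K$ for $D\in\pi$. All nodes of the block lie in $K$.*

(b) *If the step is local, the component $K'$ of a later local step satisfies $K'\subseteq K$ and $|K'|<|K|/2$ if that step belongs to the block. Otherwise $K'\cap K=\emptyset$.*

(c) *Let $S$ be a set of fewer than $s/2$ nodes from non-singleton cells. If the partition into the singletons of $S$ and the sets $D\setminus S$, for $D\in\pi$, is equitable, then $S$ is a union of components of $F(\pi)$.*

*Proof.* (a) Suppose that all nodes individualized since $\pi$ lie in $K$. The partition into the singletons of $K$ and the sets $D\setminus K$ is equitable for $F(\pi)$, so the current partition is at least as coarse. The current partition is also equitable for $F(\pi)$ and has a singleton in $K$, so $K$ is a union of its cells.

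The cells outside $K$ are thus exactly the sets $D\setminus K$. Each is an old singleton or has more than $s/2>|K|$ nodes. Therefore $\mathsf{min}$ next selects a cell in $K$, unless the coloring is discrete on $K$. The claim follows by induction.

(b) During the block, a cell in $K$ and a cell outside $K$ are joined in $G$ completely or not at all. The current flip has no edge between them, so $K'\subseteq K$. The later step has width at most $|K|$, so $|K'|<|K|/2$. After the block, the nodes of $K$ are singletons and are isolated in every flip.

(c) Let $u\in S$ and let $D$ be a non-singleton cell of $\pi$. In $F(\pi)$, the node $u$ is adjacent to all or none of $D\setminus S$. The former is impossible because $|D\setminus S|>|D|/2$. ∎

**Lemma 4.** *In any run, the product of the widths of the global steps is at most $e^{3n}$.*

*Proof.* Fix an integer $t\ge2$. Call a coloring of the run *$t$-coarse* if all its non-singleton cells have at least $t$ nodes. These are the final coloring and the colorings at which steps of width at least $t$ start. For a $t$-coarse coloring with $a$ non-singleton cells and $z$ singletons, put

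$$\Psi=a+3z/t\in[0,3n/t].$$

Let $\pi,\pi'$ be consecutive $t$-coarse colorings. Let $s\ge t$ be the width of the step starting at $\pi$, and let $S$ be the set of nodes that are singletons in $\pi'$ but not in $\pi$. At most $|S|/t$ non-singleton cells of $\pi$ lie inside $S$, and every other one contains a non-singleton cell of $\pi'$. Hence $\Psi$ increases by at least $2|S|/t$.

Suppose that it increases by less than 1. Then $|S|<t/2\le s/2$, so no non-singleton cell of $\pi$ lies inside $S$. No cell of $\pi$ contains two non-singleton cells of $\pi'$ either, since then $a$ would increase. Lemma 3(c) now applies and shows that the component of the step is contained in $S$. The step is thus local.

It follows that at most $3n/t$ global steps have width at least $t$. So the $j$-th largest width of a global step is at most $3n/j$. If there are $g$ global steps, the product of their widths is at most $(3n)^g/g!\le e^{3n}$. ∎

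**Lemma 5.** *Partition $m$ nodes into nonempty parts $A_1,\dots,A_k$, and prescribe for each node its number of neighbors in each part. The number $Z$ of graphs on these nodes that meet the prescription satisfies*

$$\frac{Z}{\prod_i|A_i|!}\le 2^{m^2/2+O(m)}\,m^{-3m/2}.$$

*Proof.* Let $A_1$ be a largest part, with $a=|A_1|\ge m/k$. Order the nodes so that the last $k-1$ are representatives of $A_2,\dots,A_k$, immediately preceded by all of $A_1$. Expose a uniformly random graph by revealing, for each node in turn, its edges to later nodes.

Given the past, the prescription forces the number of later neighbors of the current node in each part. If a part has $j$ later nodes, the forced number occurs with probability at most $(j+1)^{-1/2}$. If $j\ge1$, it also occurs with probability at most $1/2$. These events are independent across parts.

The representatives are preceded by $m-k+1,\dots,m-1$ nodes, and these numbers sum to at least $(k-1)m/2$. So the parts $A_2,\dots,A_k$ contribute a factor of at most $2^{-(k-1)m/2}$ to the probability. The part $A_1$ contributes at most

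$$a^{-(m-a-k+1)/2}(a!)^{-1/2}\le e^{m/2}(k/m)^{(m-k)/2}\le e^m(k/m)^{m/2},$$

using $a!\ge(a/e)^a$ and $(m/k)^k\le e^m$. Finally, $1/\prod_i|A_i|!\le k^m/m!\le(ek/m)^m$. Therefore

$$\frac{Z}{\prod_i|A_i|!}\le2^{\binom m2}m^{-3m/2}\left(e^2k^{3/2}2^{-(k-1)/2}\right)^m.$$

The expression in parentheses is bounded uniformly in $k$. ∎

Define $h(x)=x/2-\frac34\log x$. Then $\log\Phi(n)=n\,h(\sqrt{2\log n})+3n/8$.

**Lemma 6.** *Let the cell selected after the partial run $\nu$ have size $s$, and put $x=\sqrt{2\log s}$. For $m\le x^4$, the blocks of size $m$ that start immediately after $\nu$ form at most $2^{m(h(x)+O(1))}$ orbits under $\Gamma_\nu$.*

*Proof.* Let $F=F(\pi_\nu)$. The *type* of a block is the isomorphism type of $F[K]$, with its nodes colored by $\pi_\nu$ and with the sequence of individualized nodes marked.

An isomorphism between two such structures extends to an element of $\Gamma_\nu$. If the components are equal, extend it by the identity. Otherwise, swap the two components using the isomorphism and its inverse, and fix all other nodes. Thus blocks of equal type lie in the same orbit. Also, a type has no nontrivial automorphism, since the extension would preserve the coloring at the end of the block, which is discrete on $K$.

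By equitability, the cells that meet $K$ are exactly those reachable from the selected cell through pairs of cells joined by edges of $F$. For such a pair $D,E$, double counting edges, once in $F$ and once in $F[K]$, gives

$$|K\cap D|/|D|=|K\cap E|/|E|.$$

Hence $m$ determines all the sizes $|K\cap D|$. All types of size $m$ can therefore be realized on one fixed partitioned set $A_1\cup\dots\cup A_k$, with the same prescribed neighbor counts. Each type has exactly $\prod_i|A_i|!$ realizations as a graph together with a sequence.

We will use the following inequality. For fixed $\beta>0$ and all $x,m\ge1$,

$$\min\Big\{\frac{x^2}{2m},\ \frac m2-\beta\log m\Big\}\le\frac x2-\frac\beta2\log x+O_\beta(1).\tag{1}$$

To prove it, let $m_0=x+\beta\log x$. For $m\ge m_0$, the first term is at most

$$\frac{x^2}{2m_0}\le \frac x2-\frac\beta2\log x+\frac{\beta^2\log^2x}{2x}.$$

For $m\le m_0$, the second term is convex in $m$. It equals $1/2$ at $m=1$ and is at most $x/2-(\beta/2)\log x$ at $m=m_0$. The last expression is bounded below for $x\ge1$, which proves (1).

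*Blocks of length at most $m^{2/3}$.* An $m$-element set has $2^{O(m)}$ sequences of these lengths. The first node of a block determines $K$, so there are at most $s\,2^{O(m)}$ such blocks. By Lemma 5, they have at most $2^{m^2/2+O(m)}m^{-3m/2}$ types. Since $\log s=x^2/2$, inequality (1) with $\beta=3/2$ gives the required bound.

*Blocks of length $\ell>m^{2/3}$.* There are at most $s\,m^m2^{O(m)}$ such blocks. To count their types, let $(v_1,\dots,v_\ell)$ be one. For $j\ge2$, the node $v_j$ was chosen from a non-singleton cell in $K$. Pick another node $w_j$ of that cell. Then $w_j\notin\{v_1,\dots,v_j\}$, and for all $i<j$,

$$v_iv_j\in E(F)\iff v_iw_j\in E(F).$$

If $w_j=v_{j'}$, then $j'>j$. By downward induction on $j$, the sequences $(v_j)$ and $(w_j)$ and the remaining adjacencies in $F[K]$ determine all $\binom\ell2$ adjacencies among $v_1,\dots,v_\ell$. The number of types is thus at most

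$$\sum_{m^{2/3}<\ell\le m}m^{2\ell}\,2^{\binom m2-\binom\ell2}\le2^{m^2/2+O(m)}m^{-9m},$$

because $\binom\ell2=\Omega(m^{4/3})$. Take the smaller of the two counts and apply (1) with $\beta=10$. The logarithm of the number of orbits, divided by $m$, is at most

$$\log m+x/2-5\log x+O(1)\le h(x)+O(1),$$

where we used $m\le x^4$. ∎

## C Missing proofs

### C.1 Proofs from Sections 2 and 3.1

*Proof of Lemma 1.* The first claim follows from isomorphism invariance. An isomorphism between two outputs is an automorphism of $G$ that maps one final ordering to the other. The last $\ell$ positions of the ordering list a run of length $\ell$. So runs of equal length with isomorphic outputs lie in the same orbit, and the length is one of $0,\dots,n-1$. ∎

*Proof of Theorem 1.* Let $\lambda(\nu)$ be the number of $\Gamma_\nu$-orbits of runs extending $\nu$, and let $Q(\nu)=W(\pi_\nu)/|\Gamma_\nu|$. We show by induction from the leaves that

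$$\lambda(\nu)\le10^{I-|\nu|}Q(\nu)^{1/3}.$$

For a run, $\lambda(\nu)=Q(\nu)=1$. Otherwise $\lambda(\nu)=\sum_O\lambda(\nu v_O)$, where $O$ ranges over the $\Gamma_\nu$-orbits in the selected cell. The orbit-stabilizer theorem gives

$$Q(\nu v_O)=Q(\nu)\,|O|/r(v_O),$$

and Lemma 2 completes the induction. At the empty sequence, $Q\le\rho(G)$. The bound on the VC dimension follows by averaging over $\mathcal G/{\simeq}$ and using the concavity of the cube root. ∎

*Proof of Theorem 2.* Choose an integer $q\in[\log n+1,\log n+4)$ such that $k=(n-2q)/3$ is an integer. Choose distinct words $c_1,\dots,c_k\in\{0,1\}^q$, all with first bit 0. The nodes of $H_n$ are

$$C=\{v_i:i\le k\},\qquad D=\{x_i,y_i:i\le k\},\qquad E=\{e_j^0,e_j^1:j\le q\}.$$

Join $v_i$ to $x_i$ and $y_i$. For all $i$ and $j$, join $x_i$ to $e_j^{c_i(j)}$ and $y_i$ to $e_j^{1-c_i(j)}$. This graph is connected and bipartite. The degrees on $C,D,E$ are $2<q+1<k$, so the initial equitable coloring is $(C,D,E)$.

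Suppose that the individualized nodes are the $v_i$ with $i\in A$, where $|A|\le k-1$. Consider the partition into

- the sets $\{v_i\}$ and $\{x_i,y_i\}$ for $i\in A$,
- the rest of $C$, the rest of $D$, and $E$.

It is equitable, because every node of $E$ has exactly one neighbor in each pair $\{x_i,y_i\}$. Refinement must separate all these sets, so this is the current partition.

The rest of $C$ is never split by refinement and stays in the first position. Hence the first $k-1$ steps under $\mathsf{first}$ all take place in $C$. They give $k!$ partial runs, which are equally likely under uniform choices.

The nodes of $D$ have pairwise distinct neighborhoods in $E$. An automorphism is therefore determined by its action on $E$, and $|\mathrm{Aut}(H_n)|\le(2q)!$. Every orbit of runs thus has probability at most $(2q)!/k!$. By Lemma 1 and Stirling's formula,

$$1/p_{\mathsf{first}}(H_n)\ge\frac{k!}{n\,(2q)!}\ge(n!)^{1/3}2^{-O(n)}.\qquad∎$$

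### C.2 Proofs from Section 3.2

*Proof of Theorem 3.* The function $h$ is convex and bounded below on $[1,\infty)$. Hence $h(\sqrt{2\log s})\le h(\sqrt{2\log n})+O(1)$ for $2\le s\le n$. We can therefore fix $H\ge0$ with $H=h(\sqrt{2\log n})+O(1)$ such that the bound of Lemma 6 is always at most $2^{mH}$.

Parse each run from left to right into *moves*. If the next step is local, with width $s$ and component size $m\le4\log^2s$, the move is its entire block and has weight $2\cdot2^{m(H+1)}$. Otherwise the move is the single step, and has weight $2s$, where $s$ is its width. The parsing commutes with automorphisms.

Since $4\log^2s=(\sqrt{2\log s})^4$, Lemma 6 applies to every block move. After any partial run $\nu$, the reciprocal weights of the $\Gamma_\nu$-orbits of next moves sum to at most

$$\frac{s}{2s}+\sum_{m\ge1}\frac{2^{mH}}{2\cdot2^{m(H+1)}}=1.$$

Let the weight of a run be the product of the weights of its moves. By induction from the leaves, the reciprocal weights of the orbits of runs sum to at most 1. So $\lambda_{\mathsf{min}}(G)$ is at most the largest weight of a run. We bound this weight in four parts.

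1. There are fewer than $n$ moves, so the leading factors 2 contribute at most $2^n$.
2. The block moves have disjoint components by Lemma 3(b), so they contribute at most $2^{n(H+1)}$.
3. The widths of the global single steps contribute at most $e^{3n}$ by Lemma 4.
4. A local single step with component size $m$ has $\log s<\sqrt m/2$. Charge $1/(2\sqrt m)$ to each node of its component. By Lemma 3(b), the sizes of the successive components that contain a fixed node decrease by factors of more than 2. Each node is thus charged less than $\frac12\sum_{i\ge0}2^{-i/2}<2$, and these widths contribute at most $2^{2n}$.

Altogether, $\lambda_{\mathsf{min}}(G)\le2^{nH+O(n)}\le\Phi(n)2^{O(n)}$. ∎

*Proof of Theorem 4.* Let $m\equiv1\pmod4$ and $d=(m-1)/2$. By the theorem of McKay and Wormald [10], as $m\to\infty$ the number of $d$-regular graphs on $m$ numbered nodes is

$$\big(\sqrt2\,e^{1/4}+o(1)\big)\,2^{-\binom m2}\binom{m-1}{d}^{m}.$$

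All of them are connected, since each component has more than $m/2$ nodes. Dividing by $m!$ shows that, for some constant $c$, they form at least $2^{m^2/2-cm}m^{-3m/2}$ isomorphism classes.

Put $x=\sqrt{2\log n}$, and choose $m=x+\frac32\log x+b$ with $c+1\le b<c+5$ and $m\equiv1\pmod4$. The logarithm of the number of classes is at least

$$\frac m2\,(m-3\log m-2c)=\frac{x^2}2+(b-c-o(1))\,x\ge\log n$$

for large $n$. Let $G_n$ consist of $k=\lfloor n/m\rfloor$ pairwise non-isomorphic such graphs, called *pieces*, and $n-km$ isolated nodes.

Call a piece *touched* once one of its nodes has been individualized. Each touched piece is a union of cells, and so is the set of isolated nodes. The union $U$ of the untouched pieces is not split by refinement, because $U$ together with singletons for all other nodes is an equitable partition. So $U$, if nonempty, is exactly one cell.

Whatever the selector, it must eventually select this cell, and a uniform choice then touches each untouched piece with equal probability. The order in which the pieces are first touched is therefore uniform over all $k!$ orders. Automorphisms map each piece to itself, so this order is constant on orbits of runs. Lemma 1 gives $p_{\mathsf{Sel}}(G_n)\le n/k!$.

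Finally, using $x^2/m\ge2x-m$,

$$\log\frac{k!}n\ge\frac{n\,x^2}{2m}-O(n)\ge\frac{n(2x-m)}2-O(n)\ge n\,h(x)-O(n).$$

The right-hand side is $\log\Phi(n)-O(n)$. ∎

### C.3 Proofs from Section 3.3

*Proof of Theorem 5.* On $H_n$, each of the first $k-1$ steps under $\mathsf{first}$ appends a singleton $\{v_i\}$ and splits off $\{x_i,y_i\}$ immediately after the rest of $D$. The resulting cell sizes and neighbor counts do not depend on the choices. All $k!$ partial runs at depth $k-1$ thus have the same trace, and they form at least $k!/(2q)!$ orbits. This proves the first claim.

For $\mathsf{min}$, fix a partial run $\mu$ with a given trace. Call a block *finished* if it ends within $\mu$. By Lemma 3(b), the maximal finished blocks occupy disjoint intervals of steps. Every step outside these intervals is global or begins an unfinished block. Unfinished blocks are nested and their sizes at least halve, so there are at most $\log n$ of them. By Lemma 4, applied to any run extending $\mu$, the widths of the steps outside the intervals have product at most $e^{3n}n^{\log n}$.

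We count the orbits of partial runs with this trace from left to right. The trace determines all widths, and a step outside the intervals multiplies the count by at most its width. It remains to show that an interval multiplies it by at most 1.

Let $\nu$ be any prefix with the prescribed trace that ends just before an interval. Let $F=F(\pi_\nu)$ and let $s$ be the next width. Consider two continuations of $\nu$ across the interval, both with the prescribed trace, and let $S,S'$ be their sets of new singletons. By Lemma 3(a) applied to $\mu$, the trace shows that these sets have fewer than $s/2$ nodes and that the remainder of each old cell is unsplit. By Lemma 3(c), both sets are unions of components of $F$.

The trace also specifies the former cell of each new singleton, the adjacencies between the new singletons, and which pairs of old cells are complemented in the flip. Matching positions therefore gives an isomorphism $F[S]\to F[S']$ that preserves the cells of $\pi_\nu$. It maps one continuation to the other, since individualized nodes occupy the last positions in order. For the same reason, both graphs are isomorphic to the component of the block of $\mu$, and so are connected.

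Thus $S$ and $S'$ are components of $F$. As in the proof of Lemma 6, the isomorphism extends to an element of $\Gamma_\nu$, so the two continuations lie in one orbit. This proves the bound for a single trace. The pruned tree has at most $n$ levels, each with one trace, and hence has $2^{O(n)}$ nodes. ∎
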